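# Logarithmic Local Alphabets for Sign-Constrained Regression in $\mathbb R^N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many regression problems in nonlinear filtering constrain only the signs of successive differences of the output. Sidiropoulos and Bro showed that, under Least Absolute Error (LAE), such problems can be solved over the alphabet of the $N$ input values. They found no comparable reduction for Least Squares (LS). This paper shows that far fewer letters suffice, in both cases, if the alphabet may vary with position and a factor $1+\varepsilon$ in the fit is allowed. For every input we construct alphabets that serve *all* closed constraints of this kind at once. They have $O(\varepsilon^{-1/2}\log N)$ letters per position for LAE, and $O(\varepsilon^{-1}\log N)$ for LS. For the sum of $p$-th powers of the errors, with fixed $p\ge1$, $p\ne3/2$, the bound is $O(\varepsilon^{-\max(1/2,\,p-1)}\log N)$. Its order is optimal when $\varepsilon$ is small and $N$ exceeds a fixed power of $1/\varepsilon$. At $p=3/2$ our upper and lower bounds differ by a factor $\sqrt{\log(1/\varepsilon)}$. As a consequence, LAE and LS regression under any trellis of order relations can be solved to within $1+\varepsilon$ in time nearly linear in the size of the trellis, for fixed $\varepsilon$.

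## I. Introduction

Given $\mathbf y\in\mathbb R^N$ and $p\ge1$, we consider the problem of finding $\mathbf x$ to

$$\textbf{minimize}:\ d(\mathbf y-\mathbf x)=\sum_{n=1}^N|y(n)-x(n)|^p$$

$$\textbf{subject to}:\ \mathbf x\in\Phi .$$

The choice $p=1$ gives LAE regression, and $p=2$ gives LS regression. We are interested in feasible sets $\Phi$ that are described by where $\mathbf x$ rises, falls, or stays level. Locally monotonic, piecewise monotonic, runlength-constrained and oligo-modal regression are of this type [1], [2].

These sets are usually not convex. If the output is confined to a finite alphabet, however, the problem can often be solved by Dynamic Programming (DP), at a cost that grows with the number of letters [3], [4]. It is therefore important to know how many letters are needed.

The general quantization result of Sidiropoulos and Bro [1, Corollary 1] says that, for LAE, the $N$ input values suffice. A single alphabet serving every $\Phi$ cannot be smaller, even approximately: if $\Phi=\mathbb R^N$, the output must equal the input. For LS, the corresponding alphabet consists of up to order $N^2$ interval averages.

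We give each position its own alphabet and allow a factor $1+\varepsilon$ in the fit. The alphabets depend on $\mathbf y$, $p$ and $\varepsilon$, but not on $\Phi$. We determine the order of the worst-case number of letters required:

| Criterion | Letters per position | Range in which the order is optimal |
|---|---|---|
| $p=1$ (LAE) | $\varepsilon^{-1/2}\log(1+N\sqrt\varepsilon)$ | all $N$, $\varepsilon\le1/8$ |
| $1<p<3/2$ | $\varepsilon^{-1/2}\log N$ | small $\varepsilon$, $N\ge\varepsilon^{-1}$ |
| $p>3/2$ (including LS) | $\varepsilon^{-(p-1)}\log N$ | small $\varepsilon$, $N\ge\varepsilon^{-2(p-1)}$ |

The LAE bound tends to $N$ as $\varepsilon\to0$, and in that limit our construction recovers the exact reduction of [1]. For integer data it also gives a smaller *exact* reduction whenever the optimal fit is $o(N^2)$.

### A. Organization

Section II states the quantization result, reviews earlier work, and proves the rounding lemmas common to all $p$. Section III treats LAE regression, and Section IV treats LS and the other $\ell_p$ regressions. Section V proves the lower bounds. Section VI gives the resulting algorithm and its complexity, and Section VII concludes.

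## II. A General Quantization Result for $\ell_p$ Regressions

### A. Background and Statement of the Result

The *sign skeleton* of $\mathbf x$ is the sequence $s_{\mathbf x}(n)=\operatorname{sign}(x(n+1)-x(n))$, $1\le n<N$ [2]. We call $\Phi$ a *sign constraint* if it is nonempty and closed, and membership in it depends only on the sign skeleton.

Closedness is needed for a solution to exist for every input: there is none if $\mathbf y$ lies in the closure of $\Phi$ but not in $\Phi$. Passing to the closure does not change the infimum of the fit.

*Definition 1:* Finite sets $\mathcal A_1,\dots,\mathcal A_N\subset\mathbb R$ are *$\varepsilon$-universal* for $\mathbf y$ if, for every sign constraint $\Phi$,

$$\min_{\mathbf z\in\Phi\cap(\mathcal A_1\times\cdots\times\mathcal A_N)}d(\mathbf y-\mathbf z)\ \le\ (1+\varepsilon)\min_{\mathbf x\in\Phi}d(\mathbf y-\mathbf x).$$

Let $k_p(N,\varepsilon)$ be the least $k$ such that every $\mathbf y\in\mathbb R^N$ has $\varepsilon$-universal alphabets with at most $k$ letters each. Throughout, implied constants depend only on $p$.

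*Theorem 1:* Let $N\ge2$, $0<\varepsilon\le1$ and $\gamma=\max(1/2,p-1)$. Then

$$k_p(N,\varepsilon)=\begin{cases}O\big(\varepsilon^{-1/2}\log(1+N\sqrt\varepsilon)\big),&p=1,\\[2pt] O\big(\varepsilon^{-\gamma}\log N\big),&p>1,\ p\ne3/2,\\[2pt] O\big(\varepsilon^{-1/2}\sqrt{\log(2/\varepsilon)}\,\log N\big),&p=3/2.\end{cases}$$

For $p=1$ the letters are input values. If moreover $\varepsilon\le16/N^2$, there is no loss of fit at all.

*Theorem 2:* (a) For all $p\ge1$, $N\ge2$ and $0<\varepsilon\le1/8$,

$$k_p(N,\varepsilon)\ge\tfrac16\,\varepsilon^{-1/2}\ln(1+N\sqrt\varepsilon/2).$$

(b) If $p>1$, $4(2\varepsilon)^{p-1}\le1$ and $N\ge\varepsilon^{-2(p-1)}$, then $k_p(N,\varepsilon)=\Omega(\varepsilon^{-(p-1)}\log N)$.

It is convenient to eliminate $\Phi$ from Definition 1. Put

$$C(\mathbf x)=\{\mathbf z:\ s_{\mathbf z}(n)\in\{0,s_{\mathbf x}(n)\}\text{ for all }n\}.$$

This is a sign constraint containing $\mathbf x$. Every sign constraint containing $\mathbf x$ contains $C(\mathbf x)$, because $\mathbf z+\theta\mathbf x$ has the skeleton of $\mathbf x$ whenever $\mathbf z\in C(\mathbf x)$ and $\theta>0$. Hence the alphabets are $\varepsilon$-universal if and only if

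$$\text{for every }\mathbf x\text{ there is }\mathbf z\in C(\mathbf x)\cap\textstyle\prod_n\mathcal A_n\text{ with }d(\mathbf y-\mathbf z)\le(1+\varepsilon)\,d(\mathbf y-\mathbf x).\tag{1}$$

### B. Previous Approaches

The closest earlier work is the following.

- Restrepo and Bovik [2] proved that locally monotonic regressions are made of constant regressions. Sidiropoulos and Bro [1] extended this to general $\Phi$ and deduced their quantization result. The idea of a local alphabet also comes from [1, Section III-C], where it is proposed for locally monotonic LAE regression without a guarantee.
- Hocking *et al.* [5] and Runge *et al.* [6] solve graph-constrained problems exactly, by propagating functions of a continuous level. The running time reported in [5] is log-linear empirically, and the worst-case bound given there is quadratic.
- Particular constraints have their own exact algorithms, for example unimodal regression [7] and regression with a given number of monotone sections [8]. Approximation schemes are known for segmentation without order constraints [9].
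- Small sets of candidate centers, and grids at geometrically growing scales, are standard in clustering [10], [11]. Precomputed summaries of intervals are used for approximate range medians [12]. Our alphabets draw on these ideas. The additional difficulty here is that neighboring runs must be rounded to different alphabets without reversing their order.

We know of no earlier guarantee with fewer than $N$ letters per position for general sign constraints.

### C. Rounding to Local Alphabets

A *run* of $\mathbf x$ is a maximal interval on which $\mathbf x$ is constant. A *block* is an interval that is a union of runs. We call $\mathbf x$ *fitted* if its level on each run $B$ minimizes $w\mapsto\sum_{n\in B}|y(n)-w|^p$. The first lemma is essentially [1, Lemma 1].

*Lemma 1:* It suffices to verify (1) for fitted $\mathbf x$.

*Proof:* Let $\mathbf x^*$ minimize the fit over $C(\mathbf x)$. Then $C(\mathbf x^*)\subset C(\mathbf x)$, and the fit of $\mathbf x^*$ is no worse than that of $\mathbf x$. The level of a run of $\mathbf x^*$ can be moved slightly in either direction without changing the skeleton. It is therefore a local, and by convexity a global, minimizer for that run. ■

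Fix a fitted $\mathbf x$, and alphabets such that $\mathcal A(K)=\bigcap_{n\in K}\mathcal A_n$ is nonempty for every interval $K$. For a block $K$, let $\rho(K)$ be the distance from $\mathcal A(K)$ to the interval $[\min_K x,\max_K x]$. Let $\rho^*(n)$ be the maximum of $\rho(K)$ over the blocks containing $n$. Note that $\rho^*$ is constant on runs.

*Lemma 2:* There is $\mathbf z\in C(\mathbf x)\cap\prod_n\mathcal A_n$ with $|z(n)-x(n)|\le\rho^*(n)$ for all $n$.

*Proof:* Treat the runs in order of increasing level. For a run $B$, let $\tau(B)$ be the maximum of $x(B)-\rho^*(B)$ and the values $z(B')$ on the adjacent runs $B'$ of lower level. Let $z(B)$ be the smallest letter of $\mathcal A(B)$ that is at least $\tau(B)$. We must show that this letter exists and is at most $x(B)+\rho^*(B)$. The other assertions then hold by construction.

Trace back the terms that attain these maxima. This gives consecutive runs $B_0,\dots,B_m=B$ of strictly increasing levels, with

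$$\tau(B_0)=x(B_0)-\rho^*(B_0),\qquad \tau(B_i)=z(B_{i-1})\quad(1\le i\le m).$$

Their union $K$ is a block. By the definition of $\rho(K)$, some $w\in\mathcal A(K)$ satisfies

$$\tau(B_0)\le x(B_0)-\rho(K)\le w\le x(B)+\rho(K).$$

Since $w$ belongs to every $\mathcal A(B_i)$, induction on $i$ shows that $z(B_i)$ exists and is at most $w$. Finally, $w\le x(B)+\rho^*(B)$. ■

To measure the cost of this rounding, put

$$e(n)=y(n)-x(n),\qquad\psi(v)=\operatorname{sign}(v)|v|^{p-1},\qquad\kappa_n(t)=\psi(e(n)+t)-\psi(e(n)-t),$$

with $\psi(0)=0$. The next lemma uses the covering argument familiar from the Hardy–Littlewood maximal inequality [13].

*Lemma 3:* Suppose that nonnegative measurable functions $h_1,\dots,h_N$ satisfy

$$\sum_{n\in K}\kappa_n(t)\le\sum_{n\in K}h_n(t)\quad\text{for every block }K\text{ and every }0<t<\rho(K).\tag{2}$$

Then the sequence $\mathbf z$ of Lemma 2 satisfies

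$$d(\mathbf y-\mathbf z)\le d(\mathbf y-\mathbf x)+2p\sum_n\int_0^\infty h_n(t)\,dt.$$

*Proof:* Since $\mathbf x$ is fitted, there are numbers $\xi_n$ that sum to zero on each run, such that $p\xi_n$ is a subgradient of $|\cdot|^p$ at $e(n)$. In particular, $\psi(e(n)-t)\le\xi_n\le\psi(e(n)+t)$ for $t>0$. If the level of a run $B$ is raised by $w>0$, its fit increases by

$$p\int_0^w\sum_{n\in B}\big(\xi_n-\psi(e(n)-t)\big)\,dt\ \le\ p\int_0^w\sum_{n\in B}\kappa_n(t)\,dt.$$

The same bound holds if it is lowered by $w$. Consequently,

$$d(\mathbf y-\mathbf z)-d(\mathbf y-\mathbf x)\le p\int_0^\infty\sum_{n:\,\rho^*(n)>t}\kappa_n(t)\,dt.$$

For fixed $t$, the set $\{n:\rho^*(n)>t\}$ is the union of the blocks with $\rho(K)>t$. Choose a minimal subfamily with the same union. It covers each position at most twice, since among three intervals with a common point one is contained in the union of the other two. By (2), the integrand is at most $2\sum_nh_n(t)$. ■

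### D. Cells and Windows

A *cell* is a set of positions $D=(i\ell,(i+1)\ell]\subset[1,N]$, where $i\ge0$ is an integer and $\ell\in\{1,2,4,\dots\}$. Its *window* is

$$W=((i-2)\ell,(i+3)\ell]\cap[1,N].$$

We will assign to each cell a nonempty set $Q(D)$ of letters. The alphabet $\mathcal A_n$ is the union of $Q(D)$ over the cells whose windows contain $n$. At most five cells of each length contribute to it.

Given an interval $K$, choose a longest cell $D\subset K$. Then $K$ contains at most two cells of that length, since three consecutive ones would contain a longer cell. It follows that

$$D\subset K\subset W,\qquad\ell\le|K|<4\ell,\qquad|W|\le5\ell,\qquad Q(D)\subset\mathcal A(K).$$

When verifying (2) we use this notation, and we write

$$a=\min_Kx,\qquad b=\max_Kx,\qquad I=[a-t,b+t].$$

The hypothesis $t<\rho(K)$ implies that **$I$ contains no letter of $Q(D)$**.

For an integer $r\ge1$, the *$r$-quantiles* of $W$ are obtained by sorting its data and keeping every $\lceil\ell/r\rceil$-th value, starting with the first, together with the last. There are at most $5r+2$ of them. An interval of values that contains none of them contains the data of fewer than $\ell/r$ positions of $W$.

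## III. Local Alphabets for LAE Regression in $\mathbb R^N$

Let $p=1$ and fix an integer $r\ge1$. Divide each interval between consecutive distinct $4$-quantiles of $W$ into $r$ closed parts of equal length. Let $Q(D)$ consist of:

- the $r$-quantiles of $W$;
- the smallest and largest datum of $W$ in each part that contains data.

All letters are data of $W$, so $|Q(D)|=O(\min(\ell,r))$.

*Lemma 4:* Condition (2) holds with $h_n(t)=(8/r)\,\mathbf 1[\,|e(n)|\ge rt\,]$. If $r\ge N$, it holds with $h_n=0$.

*Proof:* We have $\kappa_n(t)\le2$. For $n\in K$, we also have $\kappa_n(t)=0$ unless $y(n)\in I$. If $I$ contains no datum of $W$, there is nothing to prove. This is always so when $r\ge N$, because then every datum of $W$ is an $r$-quantile.

Otherwise, $\sum_K\kappa_n(t)\le2\ell/r$. A datum in $I$ lies in one of the parts of some interval $[v,w]$ between consecutive $4$-quantiles. The extreme data of that part are letters, so $I$ lies strictly between them. Hence

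$$v<a,\qquad b<w,\qquad b-a+2t\le(w-v)/r.$$

This gives $(a-v)+(w-b)\ge2rt$, so one of $a-v$ and $w-b$ is at least $rt$.

The level of each run is a median of its data. Thus at least half of the data of $K$ are at most $b$, and at least half are at least $a$. Fewer than $\ell/4$ of them lie in $(v,w)$. Therefore more than $\ell/4$ are at most $v$, and more than $\ell/4$ are at least $w$. It follows that more than $\ell/4$ positions of $K$ have $|e(n)|\ge rt$, and so $\sum_Kh_n(t)\ge2\ell/r$. ■

*Proof of Theorem 1 for $p=1$:* By Lemmas 3 and 4,

$$d(\mathbf y-\mathbf z)\le(1+16/r^2)\,d(\mathbf y-\mathbf x),$$

and there is no loss if $r\ge N$. Take $r=\lceil4/\sqrt\varepsilon\,\rceil$. Summing $O(\min(\ell,r))$ over the powers of two $\ell\le N$ gives $|\mathcal A_n|=O(r\log(1+N/r))$. ■

*Corollary 1:* Let $\mathbf y$ be integer-valued and let $\Delta\ge1$. There are alphabets of $O\big(\sqrt\Delta\,\log(1+N/\sqrt\Delta)\big)$ input values each, whose product contains an *exact* LAE solution for every sign constraint with optimal fit at most $\Delta$.

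*Proof:* By the case $r\ge N$, the optimal fit is attained at input values, so it is an integer. With $\varepsilon=1/(2\Delta)$, the best fit over the alphabets is an integer that exceeds it by at most $1/2$. ■

For example, if the optimal error per sample is bounded on average, then $O(\sqrt N\log N)$ letters give an exact solution, whatever the range of the data. A suitable $\Delta$ can be found by first solving the problem with $\varepsilon=1$.

## IV. Local Alphabets for LS and Other $\ell_p$ Regressions in $\mathbb R^N$

Let $p>1$ and $q=p-1$. The condition that $\mathbf x$ be fitted now reads

$$\sum_{n\in B}e_+(n)^q=\sum_{n\in B}e_-(n)^q\quad\text{for every run }B,\tag{3}$$

where $e_+$ and $e_-$ are the positive and negative parts of $e$.

Unlike a median, the optimal level of a run can be moved arbitrarily far by a few samples. We therefore place letters at several distances from a median. The number at each distance reflects how many samples are able to move a level that far.

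### A. Construction of the Alphabets

Fix an integer $r\ge2$ and a cell $D$. Let $c$ be a median of the data of $D$, and put $u(n)=|y(n)-c|$ for $n\in W$. For $0<\sigma\le\bar\sigma=|W|/\ell$, let $\hat u(\sigma)$ be the $\lceil\sigma\ell\rceil$-th smallest of these deviations, and set

$$U(\sigma)=\int_0^\sigma\hat u(v)^q\,dv.$$

Call an integer $j$ *admissible* if $2^{jq}\le4U(\bar\sigma)$. For admissible $j$, define $\sigma_j$, $\Lambda_j$ and $\nu_j$ by

$$4U(\sigma_j)=2^{jq},\qquad\Lambda_j=\hat u(\sigma_j)>0,\qquad\nu_j=\lfloor r\,2^{jq}/\Lambda_j^q\rfloor.$$

Since $\hat u$ is nondecreasing and $\bar\sigma\le5$,

$$\sum_{n\in W:\,u(n)<\Lambda_j}u(n)^q\le\frac{\ell\,2^{jq}}4,\qquad\nu_j\le20r.\tag{4}$$

Moreover,

$$(1-2^{-q})2^{jq}=4\big(U(\sigma_j)-U(\sigma_{j-1})\big)\le4\Lambda_j^q(\sigma_j-\sigma_{j-1}).$$

Dividing by $\Lambda_j^q$ and summing gives $\sum_j\nu_j\le20r/(1-2^{-q})$.

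The set $Q(D)$ consists of $c$ and the following letters.

1. For each $j$ with $\nu_j\ge1$, the points that divide $[c-2^{j+1},c]$ and $[c,c+2^{j+1}]$ into $\nu_j$ parts of equal length each, endpoints included.
2. If $p\ge2$, the $r$-quantiles of $W$.
3. If $p<2$, for each $j$ with $\nu_j\ge1$, the points that divide each of the same two intervals into $\nu_j$ parts with equal increments of the continuous increasing function $\Psi(w)=\sum_{n\in W}\psi(w-y(n))$.

Thus $|Q(D)|=O(r)$.

### B. Blocks Far from Every Letter

Let $K$ be a block and let $0<t<\rho(K)$. Then $c\notin I$. The two sides of $c$ are treated symmetrically, so assume that $\delta=a-c>t$. For $\lambda>0$, put

$$H(\lambda)=\sum_{n\in K:\,|e(n)|>\lambda}|e(n)|^q.$$

*Lemma 5:* The integer $j$ with $2^j\le\delta<2^{j+1}$ is admissible. With $\Lambda=\Lambda_j$ and $m=\nu_j+1$,

$$H(\lambda)\ge\ell\delta^q/4\quad\text{for }0<\lambda<\Lambda/2,\tag{5}$$

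$$t\le2\Lambda\,m^{1/q-1}r^{-1/q}.\tag{6}$$

*Proof:* Fix $\lambda>0$, and let $L$ be the union of the runs in $K$ of level at most $c+\lambda$. At least $\ell/2$ positions of $D$ have $y(n)\le c$. Each of them has $e(n)\le-\delta$, and those outside $L$ also have $e(n)<-\lambda$. Applying (3) on $L$ gives

$$\frac{\ell\delta^q}2\le\sum_{n\in K\setminus L:\,|e(n)|>\lambda}|e(n)|^q+\sum_{n\in L}e_+(n)^q.$$

If $n\in L$ and $0<e(n)\le\lambda$, then $e(n)<u(n)\le2\lambda$. Hence

$$\frac{\ell\delta^q}2\le H(\lambda)+\sum_{n\in W:\,u(n)\le2\lambda}u(n)^q.$$

For large $\lambda$ this gives $\delta^q\le2U(\bar\sigma)$, so $j$ is admissible. For $2\lambda<\Lambda$, it gives (5) by (4).

If $\nu_j=0$, then $t<\delta<2^{j+1}/m$. If $\nu_j\ge1$, then $I$ meets $[c,c+2^{j+1}]$ and contains no letter, so it lies within one of the $\nu_j$ equal parts. Thus $t\le2^j/\nu_j\le2^{j+1}/m$. In either case (6) follows, because $m>r2^{jq}/\Lambda^q$ means that $2^j<\Lambda(m/r)^{1/q}$. ■

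### C. The LS Case, and $p>2$

*Lemma 6:* If $p\ge2$, then (2) holds with

$$h_n(t)=C_p\,|e(n)|^q\,\mathbf 1[\,|e(n)|>t\,r^{1/q}/8\,],$$

where $C_p$ depends only on $p$.

*Proof:* Put $\lambda=t\,r^{1/q}/8$ and $H=H(\lambda)$. Since $q\ge1$, (6) gives $\lambda\le\Lambda/4$. By (5),

$$\ell t^q\le\ell\delta^q\le4H.$$

Now $\kappa_n(t)\le2(|e(n)|+t)^q=O(|e(n)|^q+t^q)$ and $|K|<4\ell$. It therefore suffices to prove that $\sum_K|e(n)|^q=O(H)$.

If $\lambda\le\delta$, the residuals of size at most $\lambda$ contribute at most $4\ell\delta^q\le16H$, and the others contribute $H$.

Suppose that $\lambda>\delta$, and let $L'$ be the union of the runs in $K$ of level at most $a+\lambda$. By (3),

$$\sum_{n\in K}|e(n)|^q=2\sum_{n\in L'}e_+(n)^q+2\sum_{n\in K\setminus L'}e_-(n)^q.$$

The residuals of size greater than $\lambda$ contribute at most $H$ to these two sums together. The others are bounded as follows.

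- If $n\in L'$ and $0<e(n)\le\lambda$, then $e(n)<u(n)\le\delta+2\lambda<\Lambda$. By (4), these terms total at most $\ell\delta^q/4\le H$.
- If $n\in K\setminus L'$ and $-\lambda\le e(n)<0$, then $a<y(n)<b$. Since $I$ contains no $r$-quantile, there are fewer than $\ell/r$ such positions. These terms total at most $\ell\lambda^q/r\le\ell t^q\le4H$.

Hence $\sum_K|e(n)|^q\le12H$. ■

### D. The Case $1<p<2$

*Lemma 7:* If $1<p<2$, then (2) holds with

$$h_n(t)=320\,|e(n)|^q\sum_{i=1}^{42r}i^{-2}\,\mathbf 1\big[\,t\le8|e(n)|\,i^{1/q-1}r^{-1/q}\,\big].$$

*Proof:* Since $q<1$, we have $\psi(v+w)-\psi(v-w)\le2w^q$ for all real $v$ and all $w>0$. If $\nu_j=0$, this gives $\sum_K\kappa_n(t)\le8\ell\delta^q$.

If $\nu_j\ge1$, then $I$ lies within one of the parts of $[c,c+2^{j+1}]$ defined in item 3. Since $a\le x(n)\le b$ on $K$,

$$\sum_{n\in K}\kappa_n(t)\le\Psi(b+t)-\Psi(a-t)\le\frac{\Psi(c+2^{j+1})-\Psi(c)}{\nu_j}\le\frac{10\,\ell\,2^{jq}}{\nu_j}.$$

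In both cases, using (5),

$$\sum_{n\in K}\kappa_n(t)\le\frac{20\ell\delta^q}m\le\frac{80}m\,H(\Lambda/4).$$

By (6), every position counted in $H(\Lambda/4)$ satisfies $t\le8|e(n)|\,i^{1/q-1}r^{-1/q}$ for all $i\ge m$. To finish, observe that $m\le21r$ by (4), and that $1/m\le4\sum_{i=m}^{2m-1}i^{-2}$. ■

*Proof of Theorem 1 for $p>1$:* Integrate the functions of Lemmas 6 and 7 and apply Lemma 3. The increase in fit is $O(\omega)\,d(\mathbf y-\mathbf x)$, where $\omega=r^{-1/q}$ for $p\ge2$, and

$$\omega=r^{-1/q}\sum_{i\le42r}i^{1/q-3}=\begin{cases}O(r^{-2}),&1<p<3/2,\\ O(r^{-2}\log r),&p=3/2,\\ O(r^{-1/q}),&3/2<p<2.\end{cases}$$

Take $r$ to be a sufficiently large constant times $\varepsilon^{-\gamma}$, or times $\sqrt{\varepsilon^{-1}\log(2/\varepsilon)}$ if $p=3/2$, rounded up. Then (1) holds for fitted $\mathbf x$, and Lemma 1 applies. Each alphabet has $O(r\log N)$ letters. ■

## V. Lower Bounds on the Size of Local Alphabets

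Both bounds use only the sign constraints $x(1)=\cdots=x(J)$, with the other samples free. For these constraints, $\varepsilon$-universality requires that $\mathcal A_1$ contain, for every $J\le N$, a letter whose fit to $y(1),\dots,y(J)$ is within a factor $1+\varepsilon$ of the best constant fit. We say that such a letter *serves* $J$.

*Proof of Theorem 2(a):* Take $y(n)=n$ and $J=2m+1$ with $m\ge1$. The fit of the level $m+1+w$ is

$$F(w)=\sum_{i=-m}^m|i-w|^p.$$

This function is even and convex, and $F(0)\le2m^{p+1}$. For integers $0\le w\le m$,

$$F(w+1)-F(w)=(m+w+1)^p-(m-w)^p\ge(2w+1)m^{p-1}.$$

Hence $F(w)-F(0)\ge w^2m^{p-1}$ for integers $0\le w\le m+1$. Taking $w=\lfloor\sqrt{2\varepsilon}\,m\rfloor+1$ shows that a letter serving $2m+1$ lies at distance less than $\sqrt{2\varepsilon}\,m+1$ from $m+1$. This conclusion is also true for $m=0$.

Suppose that one letter serves both $2m_0+1$ and $2m+1$, where $m\ge m_0$. Then $m-m_0<\sqrt{2\varepsilon}(m+m_0)+2$. Since $\sqrt{2\varepsilon}\le1/2$, this gives $m-m_0<4\sqrt{2\varepsilon}\,m_0+4$.

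Give each $m$ the weight $1/(1+\sqrt\varepsilon\,m)$. Taking $m_0$ minimal shows that the values of $m$ served by one letter have total weight at most $6$. The total weight of all $0\le m\le(N-1)/2$ is at least $\varepsilon^{-1/2}\ln(1+N\sqrt\varepsilon/2)$. ■

*Proof of Theorem 2(b):* Let $q=p-1$ and $\eta=4(2\varepsilon)^q\le1$. Set $J_0=1$ and $J_i=\lceil(1+\eta)J_{i-1}\rceil$. Then

$$J_i+1/\eta\le(1+\eta)(J_{i-1}+1/\eta),$$

so $\eta J_i\le2\exp(\eta i)$. The hypothesis on $N$ gives $\eta N\ge4\sqrt N$. Therefore $J_i\le N$ for all $1\le i\le\eta^{-1}\ln(2\sqrt N)$. There are $\Omega(\varepsilon^{-q}\log N)$ such indices, and we show that they require distinct letters.

Let $y(1)=1$, and let $y(n)=M^i$ for $J_{i-1}<n\le J_i$, where $M>1$ will be large. Fix $i\ge1$ and put $f=1-J_{i-1}/J_i\ge\eta/2$. Let $G_M(w)$ be the fit of the level $wM^i$ to the first $J_i$ samples, divided by $J_iM^{ip}$. As $M\to\infty$, it tends to

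$$G(w)=(1-f)|w|^p+f|w-1|^p.$$

The number $\theta=(f/2)^{1/q}$ satisfies $2\varepsilon\le\theta<1$. Therefore

$$G(\theta)\le\theta^p+f(1-\theta)=f(1-\theta/2)\le(1-\varepsilon)G(0).$$

By continuity, there is $\beta\in(0,\theta)$ with $G(\beta)>(1+\varepsilon)G(\theta)$. The same strict inequality holds for $G_M$ when $M$ is large.

If $wM^i$ serves $J_i$, then $G_M(w)\le(1+\varepsilon)G_M(\theta)$, so convexity forces $w>\beta$. Also $w\le3$, because the normalized data lie in $[0,1]$, $G_M(\theta)\le1$ and $\varepsilon\le1$. There are finitely many indices $i$, so one $\beta$ works for all of them. For sufficiently large $M$, the intervals $(\beta M^i,3M^i]$ are disjoint, and each contains a letter of $\mathcal A_1$. ■

## VI. Trellis-Constrained Regression in $\mathbb R^N$

A *trellis* is a directed graph with layers $1,\dots,N$. Each edge goes from a layer $n$ to layer $n+1$. It carries a real cost and one of the relations

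$$x(n)\le x(n+1),\qquad x(n)=x(n+1),\qquad x(n)\ge x(n+1).$$

Vertices, edges and costs may vary arbitrarily with $n$. Let $R(\mathbf x)$ be the least cost of a path from layer $1$ to layer $N$ whose relations $\mathbf x$ satisfies, with $R(\mathbf x)=+\infty$ if there is none. We assume that the trellis has a path from layer $1$ to layer $N$, and we write $E$ for its total number of vertices and edges. A pure constraint corresponds to zero costs.

### A. Algorithm and Complexity

We count arithmetic operations, comparisons, integer parts, and extraction of binary exponents at unit cost.

*Corollary 2:* Let $N\ge2$ and $0<\varepsilon\le1$. Put $k=\varepsilon^{-1/2}\log_2N$ for LAE, and $k=\varepsilon^{-1}\log_2N$ for LS. In $O(Ek+Nk\log(Nk))$ operations one can compute $\mathbf z$ such that

$$d(\mathbf y-\mathbf z)+R(\mathbf z)\le(1+\varepsilon)\,d(\mathbf y-\mathbf x)+R(\mathbf x)\quad\text{for all }\mathbf x\in\mathbb R^N.$$

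*Proof:* Every member of $C(\mathbf x)$ satisfies all the edge relations that $\mathbf x$ satisfies, so its value of $R$ is at most $R(\mathbf x)$. By (1), it suffices to minimize $d(\mathbf y-\mathbf z)+R(\mathbf z)$ over $\prod_n\mathcal A_n$.

Each $Q(D)$ can be listed in $O(\ell\log(2\ell)+r)$ operations. For LAE, sort the data of the window and scan them. For LS, also sort the deviations and accumulate $U$. On each constant piece of $\hat u$, the indices $j$ with $\sigma_j$ in that piece and $\nu_j\ge1$ form a range of integers, whose ends are obtained from binary exponents. Listing and sorting all the alphabets thus costs $O(Nk\log(Nk))$.

Now run the Viterbi algorithm on pairs consisting of a vertex in layer $n$ and a letter of $\mathcal A_n$. An edge labeled $\le$ or $\ge$ is processed by scanning the two sorted alphabets with a running minimum. An edge labeled $=$ is processed by matching equal letters. Each edge costs $O(k)$, and backtracking recovers $\mathbf z$. ■

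With the common alphabet of [1], the same recursion takes $O(EN)$ operations for LAE and is exact. By Corollary 1, for integer data and a pure constraint with optimal fit at most $\Delta$, one may take $k=\sqrt\Delta\log_2N$ and retain exactness.

### B. Examples

A finite automaton that reads the sign skeleton gives a trellis when $+1,0,-1$ are replaced by $\le,=,\ge$. The trellis accepts the closure of the original feasible set, and hence the same set if that set is closed. This yields the following sizes.

| Constraint | Information kept in a state | $E$ |
|---|---|---|
| Locally monotonic of degree $\alpha$ | last nonzero sign; run length, capped at $\alpha-1$ | $O(\alpha N)$ |
| Piecewise monotonic of degree $\alpha$ | direction and capped length of the current piece | $O(\alpha N)$ |
| Runs of length at least $M$ | run length, capped at $M$ | $O(MN)$ |
| At most $P$ peaks | last nonzero sign; number of peaks | $O(PN)$ |

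The last row uses "at most" because the set with exactly $P$ peaks need not be closed. Products of trellises impose several constraints at once. Position-dependent penalties, and regions where a rise or a fall is forbidden, only change individual edges.

Thus the strategy of [1], in which a digital solution is computed and then refined, has a $(1+\varepsilon)$ guarantee for LS when its first step uses the alphabets of Section IV.

## VII. Conclusions

For all sign constraints at once, the $N$-letter alphabet of Sidiropoulos and Bro can be replaced by local alphabets of logarithmic size, at the price of a factor $1+\varepsilon$ in the fit. The result holds for every $\ell_p$ criterion with $1\le p<\infty$, including LS. In the ranges covered by Theorem 2, the order of the largest alphabet is optimal for every $p\ne3/2$. The exponent of $1/\varepsilon$ is $1/2$ up to $p=3/2$, and $p-1$ beyond it.

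We have not removed the factor $\sqrt{\log(1/\varepsilon)}$ at $p=3/2$, nor optimized the constants. The lower bounds concern the largest of a family of alphabets chosen without knowledge of $\Phi$. They leave open whether a smaller average size is possible, and they do not apply to alphabets tailored to one constraint.
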